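# UNIQUENESS OF WEIGHTS FOR RECURRENT TANH NETS WITH FINITE INPUT ALPHABETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize when two discrete-time recurrent nets with activation tanh, driven by letters from a finite alphabet, have the same behavior. Every such coincidence is explained by a finite automaton together with equalities, up to sign, among neurons. This holds for all weights and all initial states. Suppose in addition that the recurrent matrix is invertible and that the weights are controllable and observable in the sense of linear systems theory. Then the exact response to one fixed finite word determines the weights, up to relabeling and sign flips, among all nets of no greater dimension. Under explicit conditions on the weights, the same holds for a net without inputs whose trajectory is not eventually periodic. No bound on the length of the word is obtained.

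## 1 Introduction

Recurrent nets are often fed symbols rather than real numbers. Each letter of a finite alphabet selects a vector of offsets, the state is updated, and an output is read. Sometimes there is no input at all, and the net is fitted to a time series. In either case one would like to know whether a net that reproduces the data exactly must have the weights of the net that generated them, apart from a relabeling of neurons and flips of signs. This is the recurrent form of a question of Hecht-Nielsen [9].

For feedforward nets with activation tanh, the question was settled by Sussmann [15] in the case of one hidden layer. Albertini, Sontag and Maillot [3] traced the answer to an *independence property* of the activation. Deep nets were treated by Fefferman [7] under genericity assumptions, and by Vlačić and Bölcskei [17] in general. For recurrent nets with real inputs, uniqueness theorems are due to Albertini and Sontag [1, 2]; they are surveyed in [3].

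All of these results let the input vary over a continuum, so that identities can be differentiated or continued into the complex plane. Versions with finitely many samples [8, 12, 18] choose the samples from that continuum, and the number of input values grows with the size of the net. With a given finite alphabet there is no variable to differentiate. The net visits a countable set of states, which may accumulate only at a point or on a Cantor set, and it is not clear why an identity on such a set should say anything about the weights.

We show that it does, for discrete-time nets with activation tanh.

(i) For arbitrary weights and initial states, the affine relations among the neurons on the reachable set all have an evident origin. There is a finite automaton, reading the input, whose current state declares some neurons constant and some equal up to sign, and there are no further relations (Theorem 2). This gives a necessary and sufficient condition for two arbitrary nets to have the same behavior (Corollary 3.3).

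(ii) For each dimension and alphabet there is a single finite word with the following property. If the recurrent matrix is invertible and the weights are controllable and observable, then the response to this word determines the weights up to relabeling and sign flips, among nets of no greater dimension (Theorem 4). Two letters are enough, and the initial states are arbitrary and unknown.

(iii) Without inputs, finitely many outputs determine the weights in the same sense. Here we assume that the weights are observable, that the recurrent matrix avoids an explicit finite list of hyperplanes, and that the trajectory is not eventually periodic (Theorem 4). A related statement holds along any one infinite input sequence (Theorem 5).

The proofs have two steps. A finiteness property of analytic sets replaces the reachable states by finitely many analytic manifolds. Nothing is known about these manifolds, and the independence property can fail on them. The main point (Theorem 1) is that it is always restored after sufficiently many steps of the dynamics. We deduce this from Ax's theorem on the transcendence of exponentials [4].

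All data are assumed to be exact, and the argument gives no bound on the length of the experiments.

## 2 Deep Layers

Let $M\subseteq\mathbb R^d$ be an open box. In this section, "function" means a real-analytic function on $M$.

**Definition 2.1** A *tower* on $M$ is a sequence $\mathcal U_1,\mathcal U_2,\dots$ of finite sets of functions, called *layers*, such that each element of $\mathcal U_{s+1}$ has the form

$$\beta+\sum_{v\in\mathcal U_s}\gamma_v\tanh v \tag{1}$$

with real coefficients. A layer satisfies property **IP** if, whenever $u_1,\dots,u_l$ are nonconstant elements of it with $u_i\ne\pm u_j$ for $i\neq j$, the functions $1,\tanh u_1,\dots,\tanh u_l$ are linearly independent. □

The independence property of tanh, in the sense of [3], says that layers consisting of affine functions satisfy **IP**. We place no restriction on the first layer, so **IP** may fail there. For instance, $u_3$ could be defined by $2\tanh u_3=\tanh u_1+\tanh u_2$.

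**Theorem 1** *In any tower, all but finitely many layers satisfy property* **IP**.

### 2.1 Transcendence Degrees

We work in the field of quotients of functions, and take transcendence degrees over $\mathbb R$. We need the following case of Ax's theorem ([4], Theorem 3). *If $r\ge1$ and the functions $u_1,\dots,u_r$ are linearly independent over $\mathbb Q$ modulo constants, then*

$$\operatorname{trdeg}\ \mathbb R(u_1,\dots,u_r,e^{u_1},\dots,e^{u_r})\ \ge\ r+1. \tag{2}$$

Fix a tower. Let $V_s$ be the $\mathbb Q$-vector space spanned by the real constants and the layers $\mathcal U_1,\dots,\mathcal U_s$. Let $K_s$ be the field generated by the elements of $V_s$ and their exponentials. Put

$$\delta_s=\operatorname{trdeg}K_s-\dim_{\mathbb Q}(V_s/\mathbb R).$$

This is the "predimension" used in the model theory of exponential fields [10, 19]. Both terms are finite, and $\delta_s\ge0$ by (2).

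**Lemma 2.2** There is an index $s_1$ such that the following holds for every $s>s_1$. If $w_1,\dots,w_q$ is a basis of $V_s$ modulo $V_{s-1}$, then $e^{w_1},\dots,e^{w_q}$ are algebraically independent over $K_{s-1}$.

*Proof.* Let $s\ge2$. Since $\tanh v$ is a rational function of $e^{2v}$, formula (1) shows that $V_s\subseteq K_{s-1}$. Hence $K_s$ is algebraic over $K_{s-1}(e^{w_1},\dots,e^{w_q})$. It follows that $\delta_s\le\delta_{s-1}$, with equality exactly when these $q$ exponentials are algebraically independent over $K_{s-1}$. A nonincreasing sequence of nonnegative integers is eventually constant. ∎

Fix such an $s_1$. Call a function in $\bigcup_sV_s$ *low* if it belongs to $V_{s_1}$, and *high* otherwise.

**Lemma 2.3** Let $u_1,\dots,u_l$ be high, with $u_i\neq\pm u_j$ for $i\ne j$. If $c_1,\dots,c_l$ are real and $\sum c_i\tanh u_i\in K_{s_1}$, then all $c_i=0$.

*Proof.* Suppose not, and discard the terms with $c_i=0$. Let $s>s_1$ be the least index for which all $u_i\in V_s$. The terms with $u_i\in V_{s-1}$ lie in $K_{s-1}$. Discarding these too, we are left with a nonempty sum

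$$\sum c_i\tanh u_i\in K_{s-1},\qquad c_i\ne0,\quad u_i\in V_s\setminus V_{s-1}.$$

After clearing denominators, we may choose a basis $w=(w_1,\dots,w_q)$ of $V_s$ modulo $V_{s-1}$ so that

$$2u_i=m_i\cdot w+v_i,\qquad m_i\in\mathbb Z^q\setminus\{0\},\quad v_i\in V_{s-1}.$$

Pick $\nu\in\mathbb Z^q$ that is not orthogonal to any $m_i$, nor to any nonzero vector $m_i\pm m_j$. Replacing $(c_i,u_i)$ by $(-c_i,-u_i)$ where needed, we may assume that every $k_i=m_i\cdot\nu$ is positive. If $i\ne j$ and $k_i=k_j$, then $m_i=m_j$, and therefore $v_i\ne v_j$.

Now use $\tanh u=1-2/(1+e^{2u})$. By Lemma 2.2, the $e^{w_j}$ may be treated as indeterminates over $K_{s-1}$. Substituting $T^{\nu_j}$ for $e^{w_j}$, where $T$ is a new indeterminate, we find that

$$\sum_i\frac{c_i}{1+e^{v_i}T^{k_i}}\ \in\ K_{s-1}(T)$$

does not depend on $T$.

Let $k$ be the smallest of the $k_i$, and let $p$ be a prime larger than all of them. Then $k_i$ divides $pk$ only if $k_i=k$. Expanding in powers of $T$ and taking the coefficient of $T^{pk}$ gives

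$$\sum_{k_i=k}c_i\,e^{pv_i}=0 .$$

The functions $v_i$ in this sum are distinct and analytic, so there is a point of $M$ at which their values are distinct. Evaluate there and let $p\to\infty$. The term with the largest $v_i$ dominates, so its coefficient vanishes, a contradiction. ∎

### 2.2 The Property IP

It remains to show that nonconstant low functions cannot keep reappearing.

*Proof of Theorem 1.* Let $W_s$ be the $\mathbb Q$-space spanned by the constants and by the low elements of the layers $\mathcal U_j$, $j\ge s$. These spaces decrease with $s$ and lie in $V_{s_1}$, which is finite-dimensional modulo constants. So $W_s=W_{s+1}$ for some $s$, which we fix.

Let $u\in\mathcal U_{j+1}$ be low, with $j\ge s$, and write $u$ in the form (1). The sum of the terms with $v$ high equals $u$ minus the other terms, so it lies in $K_{s_1}$. After collecting the terms whose arguments agree up to sign, Lemma 2.3 shows that this sum is zero. Thus $u$ is an affine combination of functions $\tanh v$ with $v\in W_s$.

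Consequently $W_s=W_{s+1}$ is contained in the field generated by the exponentials of the elements of $W_s$. If $u_1,\dots,u_r$ is a basis of $W_s$ modulo constants, each $u_i$ is then algebraic over $\mathbb R(e^{u_1},\dots,e^{u_r})$. This contradicts (2) unless $r=0$.

So every nonconstant element of $\mathcal U_j$ is high when $j\ge s$. By Lemma 2.3, these layers satisfy **IP**. ∎

## 3 Recurrent Nets

Fix a finite nonempty alphabet $\mathcal A$. A *net $\Sigma$ of dimension $n$ with $p$ outputs* consists of real matrices $A$ and $C$ of sizes $n\times n$ and $p\times n$, vectors $b_a\in\mathbb R^n$ for $a\in\mathcal A$, a vector $c_0\in\mathbb R^p$, and an initial state $x_0\in\mathbb R^n$. On reading the letter $a$ it evolves by

$$x^+=F_a(x)=\tanh(Ax+b_a),\qquad y=Cx+c_0, \tag{3}$$

where tanh acts on each coordinate. An alphabet with one letter gives a net without inputs.

For a word $w=a_1\cdots a_k$, let $F_w=F_{a_k}\circ\dots\circ F_{a_1}$. The states $F_w(x_0)$, including $x_0$ itself, are called *reachable*. The *behavior* of $\Sigma$ is the map $w\mapsto CF_w(x_0)+c_0$, and we write $\Sigma\sim\hat\Sigma$ if two nets have the same behavior.

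Two nets of equal dimension are *sign-permutation equivalent* if

$$\hat A=PAP^{-1},\qquad \hat b_a=Pb_a\ \ (a\in\mathcal A),\qquad \hat C=CP^{-1},\qquad \hat c_0=c_0$$

for some signed permutation matrix $P$. Running any two nets side by side on the same input gives their *joint net*, whose state is $(x,\hat x)$. We use the symbol $F_a$ for its transitions as well.

### 3.1 Reachable States

**Definition 3.1** A *pattern* is a nonempty subset of $\mathbb R^n$ defined by equations of the forms $x_i=\alpha$, $x_i=x_j$ and $x_i=-x_j$. Single points and the whole space are patterns. A family of patterns is *invariant* if, for each member $L$ and each letter $a$, the set $F_a(L)$ is contained in some member. □

These are the polydiagonals of the theory of coupled cell networks [13], with signs and constants allowed. On a pattern, the nonconstant coordinates fall into classes whose members agree up to sign, and one coordinate from each class can be prescribed freely. So the direction space of a pattern is spanned by vectors with entries in $\{0,\pm1\}$. The projection of a pattern onto some of the coordinates is again a pattern.

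If a pattern $L$ meets the cube $(-1,1)^n$, then $L^*=\{u\mid\tanh u\in L\}$ is a pattern with the same direction space. Write $\operatorname{aff}X$ for the affine span of a nonempty set $X$. Since $L^*$ is an affine subspace,

$$F_a(X)\subseteq L\iff AX+b_a\subseteq L^*\iff F_a(\operatorname{aff}X)\subseteq L. \tag{4}$$

We shall use the following result of van den Dries and Miller [6]. Call a set or map *definable* if it is definable in the real field with exponentiation and restricted analytic functions. *Every definable set is a finite union of definable analytic cells, each of which is a point or an analytic submanifold analytically diffeomorphic to an open box.* A definable analytic function on a cell either vanishes identically or has a zero set of smaller dimension.

In this subsection and the last one, a subset of a Euclidean space is called *closed* if it is the common zero set of a family of definable functions that are analytic on the whole space. This defines a topology. Affine subspaces are closed in it, and the maps $F_w$ are continuous. A nonempty closed set is *irreducible* if it is not a union of two smaller closed sets. The next fact goes back to Tougeron [16]; we include the short argument.

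**Lemma 3.2** Closed sets are definable, and every nonempty collection of closed sets has a minimal member. If $M$ is a cell, the closure of $F_w(M)$ is irreducible.

*Proof.* Given a family of definable analytic functions and a definable set $X$, we claim that some finite subfamily has the same common zeros in $X$. We use induction on $\dim X$, and may assume that $X$ is a cell. Either all the functions vanish on $X$, or one of them has a zero set in $X$ of smaller dimension, to which the induction hypothesis applies. This proves the claim.

It follows that closed sets are definable and that decreasing chains of them stabilize. Taking a sum of squares, we also see that each closed set is the zero set of one function. Finally, if $fg$ vanishes on $F_w(M)$, then one of the analytic functions $f\circ F_w$, $g\circ F_w$ vanishes on the connected manifold $M$. ∎

**Theorem 2** *For every net, there is a finite invariant family $\mathcal L$ of patterns such that:*

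(a) *every reachable state lies in some member of $\mathcal L$;*

(b) *for each $L\in\mathcal L$, the reachable states in $L$ are not contained in any finite union of proper affine subspaces of $L$.*

Thus the union of $\mathcal L$ is the smallest finite union of affine subspaces that contains the reachable states. The corresponding object for weighted automata is the linear hull of [5].

*Proof.* Let $S$ be the set of reachable states, and decompose its closure into cells $M_1,\dots,M_q$. On a cell of positive dimension, consider the coordinates of the maps $x\mapsto AF_w(x)+b_a$, for $a\in\mathcal A$ and $|w|=s-1$. They form the $s$th layer of a tower.

By Theorem 1, there is a $k\geq1$ for which the $k$th layer of each of these towers satisfies **IP**. So if $|w|=k$, every affine relation among the coordinates of $F_w$ on $M_j$ follows from relations saying that a coordinate is constant or that two coordinates agree up to sign. In other words, $\operatorname{aff}F_w(M_j)$ is a pattern. This is also true when $M_j$ is a point.

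Let $S_k$ be the set of states reached by words of length at least $k$. It is the union of the sets $F_w(S)$ with $|w|=k$. By continuity, its closure is the union of the closures of the sets $F_w(M_j)$, $|w|=k$, and these are irreducible by Lemma 3.2. Let $Y_1,\dots,Y_r$ be the distinct maximal ones among them. Since affine subspaces are closed, each $L_i=\operatorname{aff}Y_i$ is a pattern.

Let $\mathcal L$ consist of $L_1,\dots,L_r$ and the points $F_w(x_0)$ with $|w|<k$. Property (a) is clear.

To check invariance, note that $F_a(S_k)\subseteq S_k$. So $Y_i$ is covered by the closed sets $F_a^{-1}(Y_j)$, and by irreducibility it lies in one of them. Then $F_a(L_i)\subseteq L_j$ by (4). Each of the added points is mapped to a reachable state, which is covered by (a).

Property (b) is trivial for the added points. The set $Y_i$ is covered by the closures of the sets $S_k\cap Y_j$, so it lies in one of them, and maximality forces $j=i$. Hence $S_k\cap Y_i$ is dense in $Y_i$. If finitely many proper affine subspaces of $L_i$ covered $S\cap L_i$, they would cover $Y_i$, and one of them would contain $Y_i$. This contradicts $L_i=\operatorname{aff}Y_i$. ∎

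**Corollary 3.3** Let $\Sigma$ and $\hat\Sigma$ be any two nets with the same number of outputs. Then $\Sigma\sim\hat\Sigma$ if and only if their joint net has a finite invariant family of patterns such that some member contains $(x_0,\hat x_0)$ and the two outputs agree on every member.

*Proof.* Sufficiency is immediate. For necessity, take the family given by Theorem 2 for the joint net. The outputs agree at its reachable states, and by (b) these states span each member. ∎

The members of the family are the states of a finite automaton. By (4), each transition of this automaton amounts to a list of linear equations on the weights, once the constants in the patterns are given.

### 3.2 Uniqueness of Weights

Say that a list of vectors is *distinct up to sign* if none of them is zero and no two are equal or opposite. Linearly independent vectors have this property. Let $\mathcal O$ be the observability matrix, obtained by stacking $C,CA,\dots,CA^{n-1}$. We shall impose the condition

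$$\text{the columns of }\mathcal O\text{ are distinct up to sign.} \tag{O}$$

It holds, in particular, if the pair $(A,C)$ is observable.

A pattern for the joint net of $\Sigma$ and $\hat\Sigma$ is *full* if its projection onto the state space $\mathbb R^n$ of $\Sigma$ is surjective.

**Lemma 3.4** Assume that $\Sigma$ satisfies (O). Let $\mathcal F$ be a nonempty set of full patterns on which the two outputs agree, such that each member is mapped into a member by at least one letter. Then $\hat n\ge n$.

If $\hat n=n$, then $\mathcal F$ has just one member, the graph of a signed permutation matrix $P$. Moreover $\hat A=PAP^{-1}$, $\hat C=CP^{-1}$ and $\hat c_0=c_0$, and $\hat b_a=Pb_a$ for each letter $a$ that maps this graph into itself.

*Proof.* On a full pattern $L$, the coordinates $x_1,\dots,x_n$ are nonconstant and belong to different classes. Say that $i$ is *matched* on $L$ if $\hat x_j=\pm x_i$ on $L$ for some $j$. If $i$ is not matched, then $x_i$ can be varied within $L$ while all other coordinates stay fixed. So if an affine identity holds on $L$ and involves $x_i$ with a nonzero coefficient, then $i$ is matched.

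We claim that if column $l$ of $CA^k$ is nonzero, then $l$ is matched on every $L\in\mathcal F$. For $k=0$ this follows from the equality of the outputs.

Suppose the claim holds for $k$, and that column $l$ of $CA^{k+1}$ is nonzero. Then there is an $i$ such that $A_{il}\ne0$ and column $i$ of $CA^k$ is nonzero. Choose $a$ and $L'\in\mathcal F$ with $F_a(L)\subseteq L'$. Since $i$ is matched on $L'$, there is a $j$ for which

$$(Ax+b_a)_i=\pm(\hat A\hat x+\hat b_a)_j\quad\text{on }L .$$

Hence $l$ is matched on $L$, and the claim follows.

By (O), all indices are matched. Different indices are matched with different $j$, so $\hat n\ge n$.

If $\hat n=n$, each $L\in\mathcal F$ is the graph of a signed permutation matrix $P_L$. Equality of the outputs gives $\hat CP_L=C$ and $\hat c_0=c_0$. Since tanh is odd and injective, an inclusion $F_a(L)\subseteq L'$ gives

$$\hat AP_L=P_{L'}A,\qquad \hat b_a=P_{L'}b_a .$$

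By induction on $k$, we obtain $\hat C\hat A^kP_L=CA^k$ for all $L\in\mathcal F$. That is, $\hat{\mathcal O}P_L=\mathcal O$.

For any two members $L$ and $L'$, the signed permutation $Q=P_L^{-1}P_{L'}$ therefore satisfies $\mathcal OQ=\mathcal O$. By (O), $Q=I$. The remaining assertions follow. ∎

**Theorem 3** *Assume that $\Sigma$ satisfies* (O) *and the following two conditions:*

1. *The rows of $A$ are distinct up to sign.*
2. *The reachable states are not contained in a finite union of patterns other than $\mathbb R^n$.*

*If $\Sigma\sim\hat\Sigma$, then $\hat n\ge n$. If $\hat n=n$, the two nets are sign-permutation equivalent; if in addition $A$ is invertible, then $\hat x_0=Px_0$.*

*Proof.* Apply Theorem 2 to the joint net, and let $\mathcal F$ be the set of full members of $\mathcal L$. The outputs agree on each member, by (b). The projections of the members of $\mathcal L$ are patterns covering the reachable states of $\Sigma$, so $\mathcal F$ is nonempty by condition 2.

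By condition 1 and (4), the only pattern containing $F_a(\mathbb R^n)$ is $\mathbb R^n$. So every letter maps each full member into a full member, and Lemma 3.4 gives the statements about the weights.

By (b), the graph of $P$ contains a reachable state of the joint net. Thus for some word $w$ we have $\hat F_w(\hat x_0)=PF_w(x_0)=\hat F_w(Px_0)$. If $A$ is invertible, $\hat F_w$ is injective, and so $\hat x_0=Px_0$. ∎

Condition 2 refers to the dynamics, but Theorem 2 allows us to verify it from the weights. Let $B$ be the matrix whose columns are the differences $b_a-b_{a'}$, and consider the condition

$$A\text{ is invertible, and the rows of }(B,AB,\dots,A^{n-1}B)\text{ are distinct up to sign.} \tag{C}$$

It holds if $A$ is invertible and the pair $(A,B)$ is controllable.

For nets without inputs we need a different hypothesis. Call $A$ *separating* if, for every nonzero $v\in\{0,\pm1\}^n$, the entries of $Av$ are nonzero and have different absolute values. This excludes only finitely many hyperplanes in the space of matrices, and it allows $A$ to be singular.

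**Lemma 3.5** Conditions 1 and 2 of Theorem 3 hold in each of the following cases:

(i) (C) holds, and the initial state is arbitrary;

(ii) $A$ is separating, and there are infinitely many reachable states.

*Proof.* Condition 1 is clear in both cases. Let $\mathcal L$ be the family given by Theorem 2. By property (b), it suffices to prove that $\mathbb R^n\in\mathcal L$.

(i) Let $\mathcal L_d$ be the set of members of maximal dimension $d$. Fix a letter $a$, and for each $L\in\mathcal L_d$ choose $L'\in\mathcal L$ with $F_a(L)\subseteq L'$. Since $A$ is invertible, (4) and a comparison of dimensions give

$$L'\in\mathcal L_d,\qquad AL+b_a=(L')^*.$$

So the map $L\mapsto L'$ is injective, and hence is a permutation of $\mathcal L_d$. It follows that

$$\{AL+b_a\mid L\in\mathcal L_d\}=\{L^*\mid L\in\mathcal L_d\}\qquad\text{for every }a. \tag{5}$$

The right-hand side does not depend on $a$. Therefore translation by $b_a-b_{a'}$ permutes this finite set of subspaces, and some positive multiple of the translation fixes each of them. Thus $b_a-b_{a'}$ lies in the direction space of every member of $\mathcal L_d$.

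By (5), $A$ permutes these direction spaces. Their intersection is then $A$-invariant, so it contains the columns of $A^kB$ for all $k$. The direction space of a pattern other than $\mathbb R^n$ lies in a hyperplane $x_i=0$ or $x_i=\pm x_j$. By (C), we conclude that $d=n$.

(ii) Some $L\in\mathcal L$ has positive dimension, so its direction space contains a nonzero $v\in\{0,\pm1\}^n$. If $F_a(L)\subseteq L'$, then by (4) the direction space of $L'$ contains $Av$. As $A$ is separating, $L'=\mathbb R^n$. ∎

**Remark 3.6** The invertibility of $A$ cannot be omitted from (C). For $n=1$, $A=0$ and $x_0=0$, the behavior determines only $c_0$ and the products $C\tanh b_a$.

Nor can (O) be weakened to the requirement that the columns of $\mathcal O$ be nonzero. Take

$$A=\begin{pmatrix}\alpha&\beta\\ \beta&\alpha\end{pmatrix},\qquad b_a=\begin{pmatrix}\gamma_a\\ \gamma_a\end{pmatrix},\qquad C=(1\ \ 1),$$

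and let $J$ exchange the two coordinates. Replacing $A$ by $JA$ changes the state at time $t$ from $x(t)$ to $J^tx(t)$, so the behavior is the same from every initial state. If $\alpha\neq\beta$, the two matrices have different diagonals, and the nets are not sign-permutation equivalent. Here the relabeling of the neurons depends on time. □

### 3.3 Single Experiments

Two nets *agree along* a word if their outputs are equal after every prefix of it. The next lemma adapts the construction of universal inputs due to Sontag [11] and Sussmann [14].

**Lemma 3.7** For each $n$ and $\mathcal A$ there is a finite word $w$ with the following property. If two nets of dimension at most $n$ agree along $w$, then they have the same behavior when restarted from the states that they reach at the end of $w$.

*Proof.* We may treat one output at a time. By adding disconnected neurons, we may also assume that both dimensions equal $n$.

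Let $\Theta$ be the Euclidean space of all pairs of such nets, with both weights and states as coordinates. Each letter acts on $\Theta$ by a definable analytic map $F_a$, which updates the states and leaves the weights alone. Let $\ell$ be the difference of the two outputs. Let $Z$ be the set of pairs with the same behavior, and $Z_v$ the set of pairs that agree along the word $v$. Note that $F_a(Z)\subseteq Z$.

Say that $v$ *resolves* a set $X\subseteq\Theta$ if $F_v(X\cap Z_v)\subseteq Z$. In that case every extension of $v$ resolves $X$ as well. We show, by induction on $\dim X$, that if $X$ is definable then any word $v$ has an extension that resolves $X$.

Dealing with the cells of $X$ in succession, we may assume that $X$ is a cell. If $F_v(X)\subseteq Z$, there is nothing to do. Otherwise there is a word $v'$ such that $\ell\circ F_{vv'}$ does not vanish identically on $X$. Then $X\cap Z_{vv'}$ is empty or has smaller dimension, so some extension of $vv'$ resolves it. That extension also resolves $X$.

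Taking $X=\Theta$ proves the lemma. ∎

**Theorem 4** *For each $n$ and each finite alphabet there is a finite word $w$ with the following property. Let $\Sigma$ be a net of dimension $n$ that satisfies* (O), *and assume either that*

(i) (C) *holds; or that*

(ii) *the alphabet has one letter, $A$ is separating, and the sequence of states is not eventually periodic.*

*Let $\hat\Sigma$ be any net of dimension at most $n$ that agrees with $\Sigma$ along some word containing $w$ as a block of consecutive letters. Then $\hat n=n$, and the two nets are sign-permutation equivalent.*

*Proof.* Take $w$ from Lemma 3.7, and restart both nets from their states at the end of the block $w$. The restarted nets have the same behavior. In case (i), Lemma 3.5 applies to every initial state. In case (ii), the remaining trajectory still consists of infinitely many states. In both cases Theorem 3 gives the conclusion. ∎

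The hypothesis on the trajectory in (ii) holds, for example, if $A$ is invertible with operator norm less than 1 and $x_0$ is not the fixed point. Such a net is identified from its transient alone. In case (i), a random text with independent, identically distributed letters, each of positive probability, almost surely contains $w$.

**Remark 3.8** Theorem 4 applies directly to some neighboring models.

Suppose that a net with real inputs, $x^+=\tanh(Ax+Bu+\beta)$ with $u\in\mathbb R^m$, has $A$ invertible and $(A,B,C)$ controllable and observable. Restrict $u$ to any $m+1$ affinely independent values. One experiment then determines $A$, $B$, $\beta$ and $C$, up to a signed permutation, among nets of no greater dimension. Compare [2, 3], where more general activations and singular $A$ are allowed, but the inputs range over a continuum and the initial state is zero.

In a language model one observes the next-letter probabilities, obtained by applying the softmax map to $Cx+c_0$. This is the same as observing the differences between the outputs. So Theorem 4 applies with $(C,c_0)$ replaced by the differences of its rows, and (O) is then required of these differences. □

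Finally, we show that under somewhat stronger conditions on $A$ the input need not be chosen at all.

**Theorem 5** *Assume that $\Sigma$ satisfies* (O) *and that $A$ is invertible and separating. Consider any infinite input sequence along which $\Sigma$ visits infinitely many states, and let $\hat\Sigma$, of dimension at most $n$, produce the same outputs along this sequence. Then $\hat n=n$, and there is a signed permutation matrix $P$ such that*

$$\hat A=PAP^{-1},\qquad\hat C=CP^{-1},\qquad\hat c_0=c_0 .$$

*Moreover, $\hat b_a=Pb_a$ for every letter $a$ that occurs infinitely often with bounded gaps.*

*Proof.* Choose times $t_1<t_2<\cdots$ at which the states of $\Sigma$ are distinct, and let $z_k$ be the joint state at time $t_k$. Passing to a subsequence, we may assume that there is an infinite word $a_1a_2\cdots$ such that, for each $s$ and all large $k$, the $s$ letters read after time $t_k$ are $a_1\cdots a_s$.

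By Lemma 3.2, we may pass to a further subsequence whose closure $Y$ is minimal among the closures of infinite subsequences. Every infinite subset of the remaining $z_k$ is then dense in $Y$. Decompose $Y$ into cells, and let $M$ be a cell that contains infinitely many of the $z_k$.

Write $G_s=F_{a_1\cdots a_s}$. For each $s$, the two outputs agree at $G_s(z_k)$ for all large $k$. By density they agree on $G_s(Y)$, and hence on $L_s=\operatorname{aff}G_s(M)$.

Apply Theorem 1 to the tower on $M$ determined by $a_1a_2\cdots$. For all large $s$, the subspace $L_s$ is a pattern, and then $F_{a_{s+1}}(L_s)\subseteq L_{s+1}$ by (4).

The state of $\Sigma$ is not constant on $M$. Since $A$ is invertible, it is not constant on any $L_s$ either. Since $A$ is separating, the argument of Lemma 3.5(ii) shows that $L_{s+1}$ is full for all large $s$.

We may therefore apply Lemma 3.4 to the set of patterns $L_s$ with $s$ large. A letter that occurs infinitely often with bounded gaps in the input also occurs infinitely often in $a_1a_2\cdots$, and this gives the last assertion. ∎
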